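\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\cqd{\hfill \rule{2.25mm}{2.25mm}\vspace{10pt}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Order of additivity of capacities\\ on finite families of acts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large $k$ must be for a $k$-additive capacity to reproduce an arbitrary Choquet integral on $N$ given acts. Whatever the finite number of criteria, order $N$ suffices to reproduce the values and order $N-1$ to reproduce their ranking, and both bounds are attained. Consequently, with more than $k$ criteria, the shortest ordinal condition which holds for all capacities of order at most $k$, but not for all capacities, involves exactly $k+2$ acts. If the acts take values in $[0,1]$ and a fixed error $0<\varepsilon\leq 1/3$ is allowed, the worst-case order drops to $\sqrt N$, up to logarithmic factors. The same rate holds for the exact representation of strict rankings of $N$ events. For belief functions, the order remains linear in $N$ even when such an error is allowed. These results set limits on any shortening of the axioms of Miranda, Grabisch and Gil.

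{\bf Classification code: C43, D63, D81.}
\end{abstract}

\section{Introduction}

Capacities and the Choquet integral \cite{cho53} owe their place in decision theory largely to Schmeidler \cite{sch89}. They now serve to model ambiguity, interaction among criteria and attitudes towards inequality. A capacity on $n$ elements has exponentially many parameters, so applications often rely on the \emph{$k$-additive} capacities of Grabisch \cite{gra97}. These are the capacities which are polynomials of degree $k$ when regarded as functions on $\{0,1\}^n$. We call $k$ the \emph{order} of the capacity.

Miranda, Grabisch and Gil \cite{mgg05} asked what a bound on the order means for the decision maker. Their work continues that of Weymark \cite{wey81}, Ben Porath and Gilboa \cite{bg94} and Gajdos \cite{gaj02}. For symmetric capacities their answer is axiom {\bf A7(k)}, which involves four acts for every $k$. Without symmetry they use axiom {\bf A9(k)}, an equation between the values of $2^{k+1}$ acts, and they note that such families of acts are hard to handle.

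This raises a basic question: how many acts must be examined before a bound on the order has any consequence at all? Equivalently, if a decision maker evaluates $N$ acts with an arbitrary capacity, what order is needed to account for these evaluations? Mayag, Grabisch and Labreuche \cite{mgl08} characterized the ordinal information on binary actions that is compatible with order 2. Meyer and Pirlot \cite{mp12} studied by simulation how often orders 2 and 3 represent a random ranking. We know of no earlier sharp bound in terms of $N$.

The difficulty comes from monotonicity. Without it, arbitrary values on $N$ subsets can be interpolated in degree $\lfloor\log_2N\rfloor$, because a non-zero function orthogonal to all polynomials of degree at most $k$ has at least $2^{k+1}$ points in its support \cite{fp83}. For capacities we obtain the following worst-case orders. The upper bounds hold for every $n$, and the lower bounds for $n$ large enough in terms of $N$.

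\begin{center}
\begin{tabular}{ll}
\hline
Information to be reproduced & Order needed\\
\hline
values of $N$ acts & $N$\\
ranking of $N$ acts, strict or with ties & $N-1$\\
ranking of $N$ events, with ties & $N-1$\\
strict ranking of $N$ events & $N^{1/2+o(1)}$\\
values of $N$ acts in $[0,1]^n$, fixed error $\varepsilon\in(0,1/3]$ & $N^{1/2+o(1)}$\\
\hline
\end{tabular}
\end{center}

In particular, no axiom on a bounded number of acts can play the role of {\bf A7(k)} in the general case. Any $k+1$ acts are ranked by any Choquet integral as if its capacity had order at most $k$. If only comparisons with a fixed margin are trusted, almost $k^2$ acts are needed to reject that hypothesis.

The main work lies in the upper bounds. They all reduce to constructing a \emph{monotone} polynomial of low degree that tells 0-1 matrices with a row of ones from those with a column of zeros. For approximate separation of $r\times r$ matrices, degree about $\sqrt r$ follows from the quantum algorithm for matrix games of van Apeldoorn and Gily\'en \cite{ag19} and the polynomial method \cite{bbc01}. That argument does not give a monotone polynomial, hence it does not give a capacity. We keep the idea of using the value of a game, but construct the polynomial directly.

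Section 2 fixes the notation, and Section 3 reduces the problem to matrices. Exact representation and its consequence for axioms are treated in Section 4, approximate representation in Section 5, and rankings of events in Section 6. Section 7 shows what changes for belief functions and for symmetric capacities. Section 8 contains some final remarks.

\section{Basic concepts and notations}

Throughout, $X$ is a finite set with $n\geq1$ elements and $[r]:=\{1,\ldots,r\}$. An \emph{act} is a function $f:X\rightarrow\mathbb{R}$. An \emph{event} is a subset $A\subseteq X$, identified with the act $1_A$.

\begin{definition}
A {\bf capacity} on $X$ is a set function $\mu$ with $\mu(\emptyset)=0$, $\mu(X)=1$ and $\mu(A)\leq\mu(B)$ whenever $A\subseteq B$. Its {\bf M\"obius transform} is the unique $m$ such that $\mu(A)=\sum_{B\subseteq A}m(B)$ for all $A$. Its {\bf order} $\ord(\mu)$ is the largest cardinality of a set $B$ with $m(B)\neq0$. It is a {\bf belief function} if $m\geq0$, and it is {\bf symmetric} if $\mu(A)$ depends only on $|A|$.
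\end{definition}

Every real function on $\{0,1\}^n$ is a multilinear polynomial in a unique way, and $\ord(\mu)$ is the degree of the polynomial of $\mu$. Identifying variables does not increase the degree. The \emph{conjugate} capacity $A\mapsto1-\mu(X\setminus A)$ has the same order as $\mu$. For $k\geq1$, the capacities of order at most $k$ form a non-empty compact convex set, denoted by $\mathcal{M}_k$.

\begin{definition}
The {\bf Choquet integral} of an act $f$ is
$$\Ch_\mu(f):=\int_0^\infty\mu(f\geq\alpha)\,d\alpha+\int_{-\infty}^0(\mu(f\geq\alpha)-1)\,d\alpha .$$
The {\bf ranking} of a family of acts by $\mu$ is the weak order induced by $\Ch_\mu$. It is {\bf strict} if it has no ties.
\end{definition}

The integral is affine in $\mu$. Moreover, $\Ch_\mu(1_A)=\mu(A)$ and $\Ch_\mu(af+b)=a\,\Ch_\mu(f)+b$ for $a>0$, $b\in\mathbb{R}$.

Every capacity is a convex combination of capacities with values in $\{0,1\}$ \cite{rad98}. Indeed, $\mu=\int_0^1\mu_t\,dt$, where $\mu_t$ is the indicator of the family $\{A\,|\,\mu(A)\geq t\}$.

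For $y\in\{0,1\}^t$, put $\mathrm{AND}_t(y):=\prod_iy_i$ and $\mathrm{OR}_t(y):=1-\prod_i(1-y_i)$. We will use the following result of Buhrman, Cleve, de Wolf and Zalka (see also \cite[Theorem 1]{wol08}).

\begin{theorem}\label{bcwz}\cite{bcwz99}
There are absolute constants $c_1,c_2>0$ such that, for $2^{-t}\leq\eta\leq1/3$, the least degree of a real polynomial within $\eta$ of $\mathrm{OR}_t$ on $\{0,1\}^t$ lies between $c_1\sqrt{t\ln(1/\eta)}$ and $c_2\sqrt{t\ln(1/\eta)}$. The same holds for $\mathrm{AND}_t$.
\end{theorem}

Degree $t$ gives an exact representation. Hence, taking $c_2\geq2$, the upper bound is valid for all $0<\eta\leq1/3$.

\begin{lemma}\label{blocks}
Let $A_1,\ldots,A_t$ be a partition of $X$ into non-empty sets, and let $\nu$ be a capacity.
\begin{itemize}
\item[(i)] If $\nu(A_i)=1$ for all $i$, then $\ord(\nu)\geq t$.
\item[(ii)] If $2^{-t}\leq\varepsilon\leq1/3$ and $\nu(A_i)\geq1-\varepsilon$ for all $i$, then $\ord(\nu)\geq c_1\sqrt{t\ln(1/\varepsilon)}$.
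\item[(iii)] If $t\geq2$ and $\nu(A_i)\geq1/2$ for all $i$, then $\ord(\nu)\geq c_1\sqrt t$.
\end{itemize}
\end{lemma}

{\bf Proof:} The function $\psi(y):=\nu(\bigcup_{y_i=1}A_i)$ on $\{0,1\}^t$ is monotone, takes values in $[0,1]$, vanishes at $0$ and has degree at most $\ord(\nu)$. In case (i) it equals $\mathrm{OR}_t$, which has degree $t$. In case (ii) it is within $\varepsilon$ of $\mathrm{OR}_t$. In case (iii), $(1+2\psi)/3$ is within $1/3$ of $\mathrm{OR}_t$. Theorem \ref{bcwz} settles the last two cases. \cqd

We write $\mu^*$ for the capacity equal to 1 on every non-empty set.

\section{Reduction to capacities on a grid}

We first show that the problem is governed by a family of examples which does not depend on $X$. Subsets of the grid $[r]\times[s]$ are identified with 0-1 matrices $x=(x_{ij})$.

\begin{definition}
Let $r,s\geq1$ and $0\leq\varepsilon\leq1/3$. An {\bf $\varepsilon$-separator} is a capacity $P$ on $[r]\times[s]$ such that
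\begin{itemize}
\item $P(x)\geq1-\varepsilon$ if $x$ has a row of ones,
\item $P(x)\leq\varepsilon$ if $x$ has a column of zeros.
\end{itemize}
The least order of an $\varepsilon$-separator is denoted by $d_\varepsilon(r,s)$.
\end{definition}

The indicator of the matrices having a row of ones is a separator, so $d_\varepsilon(r,s)$ is well defined. It is non-decreasing in $r$ and $s$, because repeating rows or columns of a matrix preserves both a row of ones and a column of zeros.

\begin{proposition}\label{sandwich}
Let $\mu$ be a capacity on $X$ and let $f_1,\ldots,f_r,g_1,\ldots,g_s$ be acts with values in $[0,1]$, where $r,s\geq1$. There is a capacity $\nu$ on $X$ of order at most $d_\varepsilon(r,s)$ such that
$$\Ch_\nu(f_i)\geq\Ch_\mu(f_i)-\varepsilon,\qquad \Ch_\nu(g_j)\leq\Ch_\mu(g_j)+\varepsilon,\qquad\forall i\in[r],\ j\in[s].$$
\end{proposition}

{\bf Proof:} The conclusion is preserved under convex combinations of the pairs $(\mu,\nu)$, so we may assume that $\mu$ takes values in $\{0,1\}$. For any act $f$, the function $\alpha\mapsto\mu(f\geq\alpha)$ is then non-increasing, left-continuous and 0-1 valued. It therefore equals 1 exactly when $\alpha\leq\Ch_\mu(f)$. Put
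$$a_i:=\Ch_\mu(f_i),\quad b_j:=\Ch_\mu(g_j),\quad B_i:=\{f_i\geq a_i\},\quad A_j:=\{g_j>b_j\}.$$
Then $\mu(B_i)=1$ and $\mu(A_j)=0$. By monotonicity, we can choose $e_{ij}\in B_i\setminus A_j$ for each pair $(i,j)$. These elements need not be distinct.

For $S\subseteq X$, let $x^S$ be the matrix with entries $1_S(e_{ij})$. Take an $\varepsilon$-separator $P$ of least order and define $\nu(S):=P(x^S)$. This is a capacity of order at most $d_\varepsilon(r,s)$. Row $i$ of $x^{B_i}$ consists of ones and column $j$ of $x^{A_j}$ consists of zeros. Hence $\nu(B_i)\geq1-\varepsilon$ and $\nu(A_j)\leq\varepsilon$, and so
$$\Ch_\nu(f_i)\geq a_i\nu(B_i)\geq a_i-\varepsilon,\qquad
\Ch_\nu(g_j)\leq b_j+(1-b_j)\nu(A_j)\leq b_j+\varepsilon .$$
\cqd

Two-sided estimates could be obtained by putting every act in both lists. A separation argument shows that each act only has to be counted once.

\begin{proposition}\label{twosided}
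Let $\mu$ be a capacity and let $h_1,\ldots,h_N$ be acts with values in $[0,1]$.
\begin{itemize}
\item[(i)] If $k\geq d_\varepsilon(r,s)$ whenever $r+s\leq N+1$, then some $\nu\in\mathcal{M}_k$ satisfies $|\Ch_\nu(h_l)-\Ch_\mu(h_l)|\leq\varepsilon$ for all $l$.
\item[(ii)] If $N\geq2$ and $k\geq d_0(r,s)$ whenever $r+s=N$, then there is $\nu\in\mathcal{M}_k$ such that $\Ch_\nu(h_l)-\Ch_\mu(h_l)$ does not depend on $l$.
\end{itemize}
\end{proposition}

{\bf Proof:} Let $u:=(\Ch_\mu(h_l))_l$ and $W:=\{(\Ch_\nu(h_l))_l\,|\,\nu\in\mathcal{M}_k\}$. The set $W\subseteq\mathbb{R}^N$ is compact and convex.

(i) Suppose that $W$ does not meet $u+[-\varepsilon,\varepsilon]^N$. Strict separation gives $c\in\mathbb{R}^N$ such that
\begin{equation}\label{sep}
c\cdot w<c\cdot u-\varepsilon\sum_l|c_l|,\qquad\forall w\in W.
\end{equation}
Take as $f_i$ the acts $h_l$ with $c_l\geq0$, and as $g_j$ those with $c_l<0$. If one of the lists is empty, put the zero act in it. Then $r+s\leq N+1$, and Proposition \ref{sandwich} gives a point of $W$ violating (\ref{sep}).

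(ii) Suppose that $W$ does not meet the line $u+\mathbb{R}(1,\ldots,1)$. A strictly separating linear form is bounded on one side on this line, hence constant on it. We obtain (\ref{sep}) with $\varepsilon=0$, $c\neq0$ and $\sum_lc_l=0$. Both lists are now non-empty, so $r+s=N$, and the same contradiction follows. \cqd

\section{Exact representation of finite families of acts}

We now compute $d_0(r,s)$. The recursion below is the familiar elimination procedure in which each entry examined discards a row or a column. What matters here is that its outcome is monotone.

\begin{proposition}\label{exactsep}
For all $r,s\geq1$, we have $d_0(r,s)=r+s-1$.
\end{proposition}

{\bf Proof:} Put $D_{r,s}(x):=1$ if there are indices
$$1\leq i_1\leq i_2\leq\cdots\leq i_s\leq r\quad\mbox{with}\quad x_{i_1,1}=x_{i_2,2}=\cdots=x_{i_s,s}=1,$$
and $D_{r,s}(x):=0$ otherwise. This function is monotone. It equals 1 if $x$ has a row of ones and 0 if $x$ has a column of zeros. Thus it is a $0$-separator.

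If $x_{rs}=1$, we may always take $i_s=r$. If $x_{rs}=0$, all the indices must be smaller than $r$. With the conventions $D_{r,0}=1$ and $D_{0,s}=0$ for $r,s\geq1$, this gives
$$D_{r,s}=x_{rs}D_{r,s-1}+(1-x_{rs})D_{r-1,s}.$$
By induction, $D_{r,s}$ has degree at most $r+s-1$.

Conversely, let $P$ be a $0$-separator. Let $\varphi(t)$ be the expectation of $P(x)$ when the entries of $x$ are independent and equal to 1 with probability $t$. Then $\varphi$ is a polynomial of degree at most $\ord(P)$. We can have $P(x)>0$ only if every column contains a one, and $P(x)<1$ only if every row contains a zero. Therefore
$$0\leq\varphi(t)\leq(rt)^s,\qquad 0\leq1-\varphi(t)\leq(s(1-t))^r,\qquad t\in[0,1].$$
It follows that $\varphi'$ is a non-zero multiple of $t^{s-1}(1-t)^{r-1}$, so $\ord(P)\geq r+s-1$. \cqd

Together with Section 3, this yields our first main result.

\begin{theorem}\label{exact}
Let $\mu$ be a capacity on $X$ and let $h_1,\ldots,h_N$ be acts.
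\begin{enumerate}
\item There is a capacity $\nu$ of order at most $N$ with $\Ch_\nu(h_l)=\Ch_\mu(h_l)$ for all $l$.
\item If $N\geq2$, there is a capacity $\nu$ of order at most $N-1$ with
$$\Ch_\nu(h_l)-\Ch_\nu(h_{l'})=\Ch_\mu(h_l)-\Ch_\mu(h_{l'}),\qquad\forall l,l'.$$
In particular, $\nu$ and $\mu$ rank the acts in the same way.
\end{enumerate}
If $n\geq N$, the first bound is attained by a family of events. If $n\geq N-1$, the second is attained by a ranking of events with ties, and also by a strict ranking of acts.
\end{theorem}

{\bf Proof:} A common increasing affine transformation brings all the acts into $[0,1]^X$. Both statements then follow from Propositions \ref{twosided} and \ref{exactsep}.

For sharpness, take $\mu=\mu^*$ and a partition of $X$ into non-empty sets $A_1,\ldots,A_t$. By Lemma \ref{blocks}(i), order $t$ is needed to reproduce the values of these $t$ events. It is also needed to make the $t+1$ events $A_1,\ldots,A_t,X$ indifferent.

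It remains to give a strict ranking of $t+1$ acts requiring order $t$. We may assume $t\geq2$. By compactness and Lemma \ref{blocks}(i),
$$\theta:=\max_{\nu\in\mathcal{M}_{t-1}}\ \min_i\nu(A_i)<1.$$
Choose $1>\alpha_1>\cdots>\alpha_t>\alpha_0>\theta$. The acts $\alpha_i1_{A_i}$, $i\in[t]$, and the constant act $\alpha_0$ are strictly ranked by $\mu^*$, with $\alpha_0$ last. Any $\nu$ with this ranking satisfies $\nu(A_i)>\alpha_0/\alpha_i>\theta$ for all $i$, so $\nu\notin\mathcal{M}_{t-1}$. \cqd

Let us translate this result in terms of axioms.

\begin{definition}
An {\bf ordinal condition on $N$ acts} assigns to every $N$-tuple of acts a set of admissible rankings. A {\bf cardinal condition on $N$ acts} assigns to it a set of admissible vectors in $\mathbb{R}^N$. A capacity satisfies the condition if, for every $N$-tuple, its ranking (resp.\ its vector of Choquet integrals) is admissible. The condition is {\bf informative for order $k$} if every capacity in $\mathcal{M}_k$ satisfies it and some capacity does not.
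\end{definition}

No regularity is required of the assignment, so any hypothesis on the acts, such as comonotonicity, can be built into it. Axiom {\bf A7(k)} of \cite{mgg05} is an ordinal condition on four acts. Axiom {\bf A9(k)}, applied to the Choquet integral, is a cardinal condition on $2^{k+1}$ acts.

\begin{corollary}\label{axioms}
Let $1\leq k<n$. The least number of acts in a condition informative for order $k$ is $k+2$ in the ordinal case and $k+1$ in the cardinal case.
\end{corollary}

{\bf Proof:} By Theorem \ref{exact}, a ranking of at most $k+1$ acts produced by some capacity is also produced by a member of $\mathcal{M}_k$. The same is true of the values of at most $k$ acts. This gives the lower bounds.

For the upper bounds, fix a partition of $X$ into non-empty sets $A_1,\ldots,A_{k+1}$. The ordinal condition requires that $1_X$ be strictly preferred to some $1_{A_i}$. The cardinal one requires that some $1_{A_i}$ have value less than 1. Both hold on $\mathcal{M}_k$ by Lemma \ref{blocks}(i), and both fail for $\mu^*$. \cqd

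Note that these conditions are necessary for order at most $k$. We do not claim that they characterize it.

\section{Approximate representation of finite families of acts}

The examples above depend on ties or on very small differences. We now show that, when an error is tolerated, the order can be reduced to roughly its square root.

A small uniform error does not preserve monotonicity. However, on a grid with $r^2$ cells, an error much smaller than $r^{-2}$ can be corrected by an additive term. We therefore look for a monotone function which separates the two kinds of matrices and can be approximated very accurately on \emph{all} matrices.

Fix $r\geq2$ and $0<\varepsilon\leq1/3$, and put
$$\delta:=\frac{\varepsilon}{12r^2},\quad \beta:=2\ln\frac r\delta,\quad M:=\lceil2\beta^2\ln(4r)\rceil,\quad L:=\Big\lceil3\Big(M\ln r+\ln\frac2\delta\Big)\Big\rceil.$$
With $\lambda:=\ln(r/\varepsilon)>1$, we have $\beta=O(\lambda)$, $M=O(\lambda^3)$ and $L=O(\lambda^4)$. The implied constants are absolute.

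Let $\xi_1,\ldots,\xi_r,\zeta_1,\ldots,\zeta_r$ be independent exponential random variables of mean 1. To each $r\times r$ matrix $x$ of zeros and ones we associate the zero-sum game $G(x)$ in which the row player receives
$$g_{ij}(x):=\beta x_{ij}+\xi_i-\zeta_j .$$
Perturbations of this type are classical in online learning \cite{kv05}. Let $v(x)$ be the value of $G(x)$ in mixed strategies, and define
$$\Phi(x):=\Pr[\,v(x)>\beta/2\,].$$
All the events considered below are semialgebraic in $(\xi,\zeta)$, hence measurable.

\begin{lemma}\label{phi}
The function $\Phi$ is monotone. We have $\Phi(x)\geq1-\delta$ if $x$ has a row of ones, and $\Phi(x)\leq\delta$ if $x$ has a column of zeros.
\end{lemma}

{\bf Proof:} The value of a game is non-decreasing in its entries. A row of ones gives $v(x)\geq\beta-\max_j\zeta_j$, and a column of zeros gives $v(x)\leq\max_i\xi_i$. Each of these maxima is at least $\beta/2$ with probability at most $re^{-\beta/2}=\delta$. \cqd

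We need two auxiliary facts on optimal strategies.

\begin{lemma}\label{unique}
With probability 1, for every $x$ and all non-empty $I,J\subseteq[r]$, each player has a unique optimal strategy in the restriction of $G(x)$ to $I\times J$.
\end{lemma}

{\bf Proof:} Fix $x,I,J$ and $\zeta$. The value of the restricted game is
$$\max_p\Big[\sum_{i\in I}p_i\xi_i+\min_{j\in J}\Big(\beta\sum_{i\in I}p_ix_{ij}-\zeta_j\Big)\Big],$$
where $p$ ranges over the probability vectors on $I$. This is a convex function of $(\xi_i)_{i\in I}$, and every optimal $p$ is a subgradient of it. A convex function is differentiable almost everywhere, so $p$ is almost surely unique. The column player is treated symmetrically, and there are finitely many triples $(x,I,J)$. \cqd

The second fact combines the sampling argument of Alth\"ofer \cite{alt94} and Lipton and Young \cite{ly94} with a known estimate on shifted exponential variables \cite{mpvx15}. We include both arguments.

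\begin{lemma}\label{support}
For each fixed $x$, with probability at least $1-\delta$, both optimal strategies of $G(x)$ have supports of size at most $L$.
\end{lemma}

{\bf Proof:} We may assume $L<r$. First fix $u\in\mathbb{R}^r$ and put $z_i:=u_i+\xi_i$. We claim that
\begin{equation}\label{ties}
\Pr\big[\mbox{more than $L$ indices $i$ satisfy }z_i\geq\max_lz_l-1\big]\leq e^{-L/3}.
\end{equation}
Condition on the set $T$ of indices of the $L$ largest $z_i$, and on the values of the remaining $z_i$. Let $\tau$ be the largest of these remaining values. By the lack of memory of the exponential law, the $z_i$ with $i\in T$ are conditionally independent, and each is distributed as $\max(u_i,\tau)$ plus an exponential variable of mean 1. The event in (\ref{ties}) requires $z_i\leq\tau+1$ for all $i\in T$. Its probability is thus at most $(1-e^{-1})^L\leq e^{-L/3}$.

Next, let $\mathcal{Q}$ be the set of averages of $M$ standard basis vectors of $\mathbb{R}^r$, repetitions allowed. Then $|\mathcal{Q}|\leq r^M$. For every probability vector $q$ there is $q'\in\mathcal{Q}$ such that
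\begin{equation}\label{net}
\beta\,|(xq)_i-(xq')_i|\leq1/2,\qquad\forall i\in[r].
\end{equation}
Indeed, let $q'$ be the empirical distribution of $M$ independent draws from $q$. By Hoeffding's inequality, (\ref{net}) fails with probability at most $2r\exp(-M/(2\beta^2))\leq1/2$.

Now let $p,q$ be optimal in $G(x)$, and choose $q'$ as in (\ref{net}). Every $i$ in the support of $p$ maximizes $\beta(xq)_i+\xi_i$. Hence $\beta(xq')_i+\xi_i$ is within 1 of its maximum over the rows. The set $\mathcal{Q}$ does not depend on $(\xi,\zeta)$, so we may apply (\ref{ties}) to each $u=\beta xq'$ with $q'\in\mathcal{Q}$. The support of $p$ therefore has more than $L$ elements with probability at most $r^Me^{-L/3}\leq\delta/2$.

The same argument applies to $q$, whose support consists of maximizers of $\zeta_j-\beta\sum_ip_ix_{ij}$. \cqd

We can now approximate $\Phi$. The event $v(x)>\beta/2$ will be split into mutually exclusive cases, each of which is a conjunction of simple tests. Adding approximations of exclusive cases costs nothing in degree, a device also used in \cite{abb17}.

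\begin{proposition}\label{poly}
There is a polynomial $Q$ of degree $O(\sqrt r\,\lambda^7)$ such that $|Q(x)-\Phi(x)|\leq2\delta$ for every $x\in\{0,1\}^{r\times r}$.
\end{proposition}

{\bf Proof:} Fix $(\xi,\zeta)$ satisfying the conclusion of Lemma \ref{unique}. Consider a triple $\sigma=(I,J,y)$, where $I,J\subseteq[r]$ are non-empty sets of size at most $L$ and $y\in\{0,1\}^{I\times J}$. The game with payoffs $\beta y_{ij}+\xi_i-\zeta_j$ on $I\times J$ has unique optimal strategies $p^\sigma,q^\sigma$ and a value $w^\sigma$. Call $\sigma$ \emph{winning} if $w^\sigma>\beta/2$ and the supports of $p^\sigma,q^\sigma$ are exactly $I,J$.

For a winning $\sigma$, let $\pi_\sigma(x)$ be the indicator of $x|_{I\times J}=y$. Let $z^\sigma_1(x),\ldots,z^\sigma_{2r}(x)$ be the indicators of the inequalities
$$\sum_{j\in J}q^\sigma_jg_{ij}(x)\leq w^\sigma\quad(i\in[r]),\qquad
\sum_{i\in I}p^\sigma_ig_{ij}(x)\geq w^\sigma\quad(j\in[r]).$$
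Each $z^\sigma_l$ depends on at most $L$ entries of $x$, so its degree is at most $L$. Define
$$S_{\xi,\zeta}(x):=\sum_{\sigma\ \mathrm{winning}}\pi_\sigma(x)\,\mathrm{AND}_{2r}(z^\sigma_1(x),\ldots,z^\sigma_{2r}(x)).$$

We claim that $S_{\xi,\zeta}(x)=1$ if $v(x)>\beta/2$ and both optimal strategies of $G(x)$ have supports of size at most $L$, and that $S_{\xi,\zeta}(x)=0$ otherwise.

Suppose that the term indexed by $\sigma$ equals 1. The $2r$ inequalities say that $p^\sigma$ and $q^\sigma$, extended by zeros, are optimal in $G(x)$ and that $v(x)=w^\sigma>\beta/2$. By uniqueness, $x$ determines $I$ and $J$, and then $y$. So at most one term is non-zero, and only under the stated conditions. Conversely, suppose that these conditions hold, and let $I,J$ be the two supports. The optimal strategies remain optimal in the restriction to $I\times J$, with the same value. By Lemma \ref{unique}, the triple $(I,J,x|_{I\times J})$ is winning and its term equals 1. This proves the claim.

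By Lemma \ref{support}, it follows that
\begin{equation}\label{mean}
|\mathbb{E}\,S_{\xi,\zeta}(x)-\Phi(x)|\leq\delta,\qquad\forall x.
\end{equation}

Put $\eta:=\delta r^{-2L}$. By Theorem \ref{bcwz}, we can fix a polynomial of degree at most $c_2\sqrt{2r\ln(1/\eta)}$ within $\eta$ of $\mathrm{AND}_{2r}$. Substitute it for $\mathrm{AND}_{2r}$ in $S_{\xi,\zeta}$, and call the result $Q_{\xi,\zeta}$. For a given $x$, each pair $(I,J)$ contributes at most one triple with $\pi_\sigma(x)\neq0$, and there are at most $r^{2L}$ pairs. Hence
\begin{equation}\label{err}
|Q_{\xi,\zeta}(x)-S_{\xi,\zeta}(x)|\leq r^{2L}\eta=\delta .
\end{equation}
The degree of $\pi_\sigma$ is at most $\min(L,r)^2\leq L^{3/2}r^{1/2}$, and $\ln(1/\eta)=O(L\lambda)$. Consequently,
$$\deg Q_{\xi,\zeta}\leq L^{3/2}r^{1/2}+c_2L\sqrt{2r\ln(1/\eta)}=O(L^{3/2}\lambda^{1/2}\sqrt r)=O(\sqrt r\,\lambda^7).$$

Only finitely many functions $Q_{\xi,\zeta}$ can occur. Their average $Q:=\mathbb{E}\,Q_{\xi,\zeta}$ satisfies the same degree bound, and (\ref{mean}) and (\ref{err}) give $|Q-\Phi|\leq2\delta$. \cqd

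It remains to turn $Q$ into a capacity.

\begin{proposition}\label{approxsep}
For $r\geq2$ and $0<\varepsilon\leq1/3$, we have $d_\varepsilon(r,r)=O(\sqrt r\,\ln^7(r/\varepsilon))$.
\end{proposition}

{\bf Proof:} Let $\mathbf{0}$ and $\mathbf{1}$ be the constant matrices, and put
$$R(x):=Q(x)-Q(\mathbf{0})+4\delta\sum_{i,j}x_{ij}.$$
Since $\Phi$ is monotone, changing an entry from 0 to 1 decreases $Q$ by at most $4\delta$. Thus $R$ is monotone, and $R(\mathbf{0})=0$.

We have $|Q(\mathbf{0})|\leq3\delta$, so $|R-\Phi|\leq5\delta+4\delta r^2$. Moreover, $6\delta+4\delta r^2\leq6\delta r^2=\varepsilon/2$. By Lemma \ref{phi}, $R(x)\geq1-\varepsilon/2$ if $x$ has a row of ones, $R(x)\leq\varepsilon/2$ if $x$ has a column of zeros, and $|R(\mathbf{1})-1|\leq\varepsilon/2$. As
$$\frac{1-\varepsilon/2}{1+\varepsilon/2}\geq1-\varepsilon,\qquad\frac{\varepsilon/2}{1-\varepsilon/2}\leq\varepsilon,$$
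the function $R/R(\mathbf{1})$ is an $\varepsilon$-separator of the required order. \cqd

This brings us to the second main result.

\begin{theorem}\label{approx}
There is an absolute constant $C$ with the following property. Let $N\geq2$ and $0<\varepsilon\leq1/3$. For every capacity $\mu$ on a finite set $X$ and all acts $h_1,\ldots,h_N\in[0,1]^X$, there is a capacity $\nu$ such that
$$\ord(\nu)\leq C\sqrt N\,\ln^7(N/\varepsilon),\qquad|\Ch_\nu(h_l)-\Ch_\mu(h_l)|\leq\varepsilon,\quad\forall l.$$
If $n\geq N$ and $\varepsilon\geq2^{-N}$, there are a capacity and $N$ events for which this accuracy requires order at least $c_1\sqrt{N\ln(1/\varepsilon)}$.
\end{theorem}

{\bf Proof:} If $r,s\geq1$ and $r+s\leq N+1$, then $d_\varepsilon(r,s)\leq d_\varepsilon(N,N)$. The upper bound thus follows from Propositions \ref{twosided}(i) and \ref{approxsep}. For the lower bound, take $\mu^*$ and a partition of $X$ into $N$ non-empty sets, and apply Lemma \ref{blocks}(ii). \cqd

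Corollary \ref{axioms} has a counterpart for comparisons with a margin. Say that a family of acts in $[0,1]^X$ \emph{can reject order $k$ with margin $\gamma$} if there is a capacity $\mu$ for which no $\nu\in\mathcal{M}_k$ satisfies
$$\Ch_\mu(f)\geq\Ch_\mu(g)+\gamma\ \Rightarrow\ \Ch_\nu(f)>\Ch_\nu(g)$$
for all $f,g$ in the family.

\begin{corollary}\label{margin}
Fix $0<\gamma\leq1/3$. For $k\geq2$, the least size of a family which can reject order $k$ with margin $\gamma$, over all finite sets $X$, is $O(k^2)$ and is at least $c_\gamma k^2/\ln^{14}k$, where $c_\gamma>0$ depends only on $\gamma$.
\end{corollary}

{\bf Proof:} If $N$ acts can reject order $k$, then Theorem \ref{approx} with $\varepsilon=\gamma/3$ gives $k<C\sqrt N\ln^7(3N/\gamma)$. Either $N\geq k^2$, or $\ln(3N/\gamma)\leq\ln(3k^2/\gamma)$. The lower bound follows in both cases.

For the upper bound, take $\mu^*$, the events of a partition into $t\geq2$ non-empty sets $A_i$, and the constant act $2/3$. The implication forces $\nu(A_i)>2/3$ for all $i$. By Lemma \ref{blocks}(iii), this is impossible in $\mathcal{M}_k$ once $t>k^2/c_1^2$. \cqd

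\section{Representation of strict rankings of events}

Theorem \ref{approx} also has a consequence in which no error or margin appears. The reason is that a strict ranking of events, unlike a strict ranking of general acts, can always be represented with evenly spaced values.

\begin{lemma}\label{spacing}
Let $N\geq2$ and suppose that $\mu(A_1)<\cdots<\mu(A_N)$ for some capacity $\mu$. Then there is a capacity $\mu'$ with $\mu'(A_l)=(l-1)/(N-1)$ for all $l$.
\end{lemma}

{\bf Proof:} Let $\mu'(S)$ be the largest value of $(l-1)/(N-1)$ with $A_l\subseteq S$, and 0 if there is no such $l$. This function is monotone and $\mu'(X)=1$. Only $A_1$ can be empty, so $\mu'(\emptyset)=0$. Finally, $A_{l'}\subseteq A_l$ implies $l'\leq l$, which gives the stated values. \cqd

\begin{theorem}\label{events}
Let $N\geq4$.
\begin{enumerate}
\item Every strict ranking of $N$ events which is represented by a capacity is represented by a capacity of order $O(\sqrt N\ln^7N)$.
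\item On a set with $\lfloor N/2\rfloor^2$ elements, there is such a ranking which requires order at least $c_1\sqrt{\lfloor N/2\rfloor}$.
\end{enumerate}
\end{theorem}

{\bf Proof:} For the first statement, apply Theorem \ref{approx} to the capacity $\mu'$ of Lemma \ref{spacing}, with $\varepsilon=1/(3N)$. Consecutive values of $\mu'$ differ by more than $2\varepsilon$, so the ranking is preserved.

For the second, let $t:=\lfloor N/2\rfloor$ and $X:=[t]\times[t]$, with rows $U_1,\ldots,U_t$ and columns $V_1,\ldots,V_t$. Consider the events $U_i$ and $X\setminus V_j$, together with $\emptyset$ if $N$ is odd. Let $\mu_1$ be the indicator of the sets containing a row, and let $\mu_2$ be a probability measure taking distinct values on distinct sets. The capacity $(2\mu_1+\mu_2)/3$ ranks our events strictly, and it puts every $U_i$ above every $X\setminus V_j$.

Let $\nu$ represent this ranking. If $\nu(U_i)\geq1/2$ for all $i$, apply Lemma \ref{blocks}(iii) to the partition into rows. Otherwise $\nu(X\setminus V_j)<1/2$ for all $j$, and the same lemma applies to the conjugate of $\nu$ and the partition into columns. \cqd

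Comparing with Theorem \ref{exact}, we see that allowing indifference between events raises the worst-case order from $N^{1/2+o(1)}$ to $N-1$.

\section{The case of belief functions and symmetric capacities}

Belief functions and symmetric capacities both play a special role in \cite{mgg05}. Let us see what remains of our results when $\mu$ and $\nu$ must belong to one of these classes.

For $T\neq\emptyset$, let $u_T$ be the indicator of the sets containing $T$. It has order $|T|$, and $\Ch_{u_T}(f)=\min_Tf$. The belief functions are the convex combinations of the $u_T$.

\begin{proposition}\label{belief}
Let $1\leq k\leq N$. For every belief function $\mu$ and all $h_1,\ldots,h_N\in[0,1]^X$, there is a belief function $\nu$ of order at most $k$ such that
$$|\Ch_\nu(h_l)-\Ch_\mu(h_l)|\leq1-k/N,\qquad\forall l.$$
If $n\geq N$, this bound cannot be lowered.
\end{proposition}

{\bf Proof:} By convexity, we may assume $\mu=u_T$. Choose a minimizer $e_l$ of $h_l$ on $T$. Let $\nu$ be the average of $u_{\{e_l\,|\,l\in S\}}$ over the subsets $S\subseteq[N]$ of size $k$. For a given $l$, a proportion $k/N$ of these subsets contain $l$ and give the exact value for $h_l$. The others give an error of at most 1.

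For sharpness, take $\mu=u_X$ and the events $X\setminus A_l$, where $A_1,\ldots,A_N$ is a partition of $X$ into non-empty sets. All these events have value 0. A set with at most $k$ elements is contained in at least $N-k$ of them. Hence every belief function $\nu$ of order at most $k$ satisfies $\sum_l\nu(X\setminus A_l)\geq N-k$. \cqd

Within belief functions, the worst-case order for error $\varepsilon\in[0,1)$ is therefore $\lceil(1-\varepsilon)N\rceil$. The square root in Theorem \ref{approx} requires negative M\"obius coefficients, even when $\mu$ has none.

For symmetric capacities there is no bound independent of $n$, even for one act. Take $n\geq2$, $\mu=u_X$ and an event $A$ with $n-1$ elements. A symmetric $\nu$ with $\nu(A)=0$ equals $u_X$, so it has order $n$. If we only require $\nu(A)\leq1/3$, then Lemma \ref{blocks}(iii), applied to the conjugate of $\nu$ and the partition into singletons, gives order at least $c_1\sqrt n$. Symmetry extends each observation to all the permutations of the act observed, which is why short axioms are possible in that case.

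\section{Conclusions}

We have determined the order of additivity needed in the worst case to account for $N$ evaluations made with a Choquet integral. The answer is exact for values and for rankings of acts. It is sharp up to logarithmic factors for strict rankings of events and for approximation with a fixed error $\varepsilon\leq1/3$.

For the axiomatic approach of \cite{mgg05}, this means that without symmetry the number of acts in the axioms must grow with $k$. For elicitation, it means that a ranking of $N$ alternatives with given scores, compatible with some capacity, never calls for interactions among more than $N-1$ criteria.

Two questions are left open. The first is the gap between the bounds of Theorem \ref{approx}. We have not optimized the exponent 7, and we do not know whether order $O(\sqrt{N\ln(1/\varepsilon)})$ always suffices. The second is the corresponding problem for convex capacities, since the construction of Section 3 need not preserve convexity.

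\end{document}
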